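\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[The phase transition on expander designs]{The exact phase transition of the Lasso and the Dantzig selector on random expander designs of logarithmic degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lasso; Dantzig selector; Expander; Phase transition; Universality}

\begin{abstract}
We study $s$-sparse regression in dimension $p$ when the design is the normalized adjacency matrix of a random bipartite graph of left degree $d\sim\kappa\log(p/s)$, assuming $p/s\to\infty$ and $\log^2(p/s)=o(s)$. For each prescribed sign pattern we find the exact number of observations, $n\sim\alpha^*s\log(p/s)$, at which $\ell_1$ methods start to work. Above it, with high probability, basis pursuit is exact and the lasso and the Dantzig selector satisfy oracle inequalities. Below it, whatever the tuning, each of them has a solution that misses a positive fraction of the signs.

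The constant $\alpha^*$ solves an entropy problem for two Poisson variables. It depends on $\kappa$ and on the proportion of positive signs, and it tends to the Gaussian value $2$ as $\kappa\to\infty$. Suitable degrees give $\alpha^*\approx1.74$ for targets of one sign and $\alpha^*\approx1.95$ for balanced signs. So these designs do not follow the Donoho--Tanner law, and they can need fewer observations than Gaussian designs.

We also compute the exact asymptotic prediction error of the lasso under Gaussian noise, for targets that take finitely many values on the scale of the tuning parameter.
\end{abstract}

\maketitle

\section{Introduction}

A sparse vector can be estimated from far fewer observations than it has coordinates. For Gaussian designs the required number is known exactly: $\ell_1$ minimization recovers a given $s$-sparse vector of $\R^p$ from about $2s\log(p/s)$ observations, and not from fewer, when $p/s$ is large \cite{DT09a,ALMT14}. Sparse designs are much cheaper to store and to apply, and we ask for the corresponding law. We work in the model
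\[
y=\X\beta^\star+z,\qquad \X\in\R^{n\times p},\qquad z\sim\mathcal N(0,\sigma^2I_n),
\]
with the lasso \cite{Tib96} and the Dantzig selector \cite{CT07}:
\begin{align*}
\beta^\ell&\in\arg\min_\beta\big\{\norm{y-\X\beta}_2^2+\lambda_\ell\norm\beta_1\big\},\\
\beta^{\mathrm d}&\in\arg\min_\beta\big\{\norm\beta_1:\ \norm{\X^\top(y-\X\beta)}_\infty\le\lambda_{\mathrm d}\big\}.
\end{align*}
Their noiseless form is basis pursuit, which minimizes $\norm\beta_1$ subject to $\X\beta=y$.

De Castro \cite{dC} proved oracle inequalities for both estimators when $\X$ is the normalized adjacency matrix of an unbalanced expander. A random graph of logarithmic degree meets his hypothesis with $n=O(s\log p)$. In his simulations such graphs behave like Gaussian designs. Agreement between sparse binary matrices and the Gaussian phase transition is also reported in \cite{BGIKS08,DT09b,LV18}. Arguments based on expansion alone \cite{BGIKS08,dC,BT13} lose large constant factors and cannot decide whether the agreement is exact. We compute the transition and show that it is not.

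Let $\Gamma_1,\dots,\Gamma_p$ be independent uniform $d$-subsets of $[n]=\{1,\dots,n\}$, independent of $z$. Let $\Phi$ have the indicator vectors $\Phi_j=\mathbf 1_{\Gamma_j}$ as columns, and put $\X=\Phi/\sqrt d$. With $\Lambda=\log(p/s)$, we assume throughout that
\begin{equation}\label{eq:regime}
\Lambda\to\infty,\qquad \Lambda^2=o(s),\qquad \frac d\Lambda\to\kappa\in(0,\infty),\qquad \frac n{s\Lambda}\to\alpha\in(0,\infty).
\end{equation}
This covers $s=p^\theta$ for every $\theta\in(0,1)$, and it allows $p/s$ to grow arbitrarily slowly. We write w.h.p.\ for ``with probability tending to one''. Fix a deterministic sign pattern $\xi\in\{-1,0,1\}^p$ with support $S=S_+\cup S_-$ of size $s$, and assume $|S_+|/s\to\pi\in[0,1]$. The \emph{load}
\[
\mu=\lim sd/n=\kappa/\alpha
\]
is the mean number of active covariates in one observation.

Let $N_+,N_-$ be independent Poisson variables with means $\mu_+=\pi\mu$ and $\mu_-=(1-\pi)\mu$, and put $\nu_\pm=N_\pm/\mu_\pm$. A \emph{density} is a random variable $g\ge0$ with $\E g=1$, and $\Ent g=\E\,g\log g$. Define
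\begin{equation}\label{eq:H}
H_\pi(\mu)=\min\Big\{\max(\Ent g_+,\Ent g_-):\ t g_+-(1-t)g_-=t\nu_+-(1-t)\nu_-\Big\}.
\end{equation}
The minimum is over $t\in[0,1]$ and densities $g_\pm$ that are functions of $(N_+,N_-)$. If $\pi\in\{0,1\}$, only $t=\pi$ is allowed and the terms with zero weight are dropped. By Lemma \ref{lem:H}, $H_\pi$ decreases strictly from $\infty$ to $0$. The threshold is
\[
\alpha^*(\kappa,\pi)=\kappa/\mu^*,\qquad\text{where}\quad\mu^*=\sup\{\mu:\ \kappa H_\pi(\mu)>1\}.
\]

\begin{theorem}\label{thm:above}
Assume \eqref{eq:regime} with $\alpha>\alpha^*(\kappa,\pi)$. Let $\lambda_\ell=a\sigma\sqrt{\log(p/s)}$ for a fixed $a>0$, and $\lambda_{\mathrm d}=2\sigma\sqrt{\log p}$. There is $C=C(\alpha,\kappa,\pi,a)$ such that the following holds w.h.p.
\begin{enumerate}
\item Every $\beta^\star$ with $\sign\beta^\star=\xi$ is the unique solution of basis pursuit with data $\X\beta^\star$.
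\item For every $\beta^\star$ whose signs on $S$ are those of $\xi$, every solution $(\hat\beta,\lambda)=(\beta^\ell,\lambda_\ell)$ or $(\beta^{\mathrm d},\lambda_{\mathrm d})$ satisfies
\[
\norm{\hat\beta-\beta^\star}_1\le C\big(\lambda s+\norm{\beta^\star_{S^c}}_1\big),\qquad
\norm{\X\hat\beta-\X\beta^\star}_2\le C\Big(\lambda\sqrt s+\frac{\norm{\beta^\star_{S^c}}_1}{\sqrt s}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:below}
Assume \eqref{eq:regime} with $\alpha<\alpha^*(\kappa,\pi)$. There is $\varepsilon>0$ such that the following holds w.h.p. For every $y\in\R^n$ and all tuning parameters, the lasso, the Dantzig selector and basis pursuit (when feasible) each have a solution $\hat\beta$ with $\sign\hat\beta_i\ne\xi_i$ for at least $\varepsilon s$ indices $i\in S$.
\end{theorem}

\noindent
Such a solution has $\ell_1$ error at least $\varepsilon s\min_{i\in S}|\beta^\star_i|$. Hence both conclusions of Theorem \ref{thm:above} fail below the threshold. The threshold is explicit in the two main cases.

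\begin{proposition}\label{prop:curve}
\begin{enumerate}
\item One sign. With $N$ Poisson of mean $\mu$,
\[
H_0(\mu)=H_1(\mu)=\E\log\frac{N+1}\mu .
\]
\item Balanced signs. With $Z=N_+-N_-$ and $u>0$ defined by $\E\sqrt{u^2+Z^2}=\mu$,
\[
H_{1/2}(\mu)=\frac1\mu\,\E\Big[Z\arsinh\frac Zu\Big]+\log\frac u\mu .
\]
\item For every $\pi$, we have $\alpha^*(\kappa,\pi)\to\infty$ as $\kappa\to0$, and $\alpha^*(\kappa,\pi)\to2$ as $\kappa\to\infty$.
\item $H_1(1)>0.57$ and $H_{1/2}(1)>0.512$. Hence, for $\pi\in\{0,\frac12,1\}$ and $\kappa=1/H_\pi(1)$, we have $\alpha^*(\kappa,\pi)=\kappa<2$.
\end{enumerate}
\end{proposition}

\noindent
At the degrees in (4), the transition occurs at $n\sim sd$. The graph is then far from the $(2s,1/12)$-expanders of \cite{dC}, which must have $n\ge11sd/6$.

The same tools give the exact prediction error of the lasso. For an integrable random variable $W$, put
\[
\rho(W)=\inf_{\theta>0}\frac{\kappa^{-1}+\log\E e^{\theta W}}\theta .
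\]

\begin{theorem}\label{thm:risk}
Assume \eqref{eq:regime}, with any $\alpha>0$. Partition $S$ into finitely many classes $S_c$ with $|S_c|/s\to\pi_c>0$. Fix real numbers $a_c$ and $\tau>0$. Let $\beta^\star$ equal $a_c\sigma\sqrt d$ on $S_c$ and zero off $S$, and let $\lambda_\ell=2\tau\sigma\sqrt d$. Let $N_c$ be Poisson of mean $\mu_c=\pi_c\mu$ and $G$ standard Gaussian, all independent. In the $L^2$ space of these variables, let $W^*$ be the projection of $Y=G+\sum_ca_cN_c$ onto the closed convex set
\[
\mathcal D=\big\{W:\ \rho(W)\le\tau,\ \ \rho(-W)\le\tau,\ \ |\E N_cW|\le\tau\mu_c\ \text{for all }c\big\}.
\]
Then
\[
\frac{\norm{\X\beta^\ell-\X\beta^\star}_2^2}{n\sigma^2}\longrightarrow\E(W^*-G)^2\qquad\text{in probability.}
\]
\end{theorem}

To our knowledge, exact results were previously available only for designs that behave like Gaussian ones. The Gaussian transition is universal for dense matrices with independent entries \cite{BLM15,OT18}. In the proportional regime it also holds, for random signals, under a moment condition on the row-space projection \cite{Proj}. Omidiran and Wainwright \cite{OW10} showed that sparsified Gaussian designs keep the Gaussian threshold for support recovery when they are not too sparse. A bounded load was identified in \cite{WWR10} as the regime in which sparse and dense designs start to differ information-theoretically. Theorem \ref{thm:risk} is a counterpart for expanders of the Bayati--Montanari formula \cite{BM12}.

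The idea of the proofs is that the inactive columns, suitably scaled, nearly fill the set of densities on $[n]$ of entropy at most $1/\kappa$. Describing a random polytope by a large deviation rate goes back to Dyer, F\"uredi and McDiarmid \cite{DFM92}. Above the threshold we use an inexact dual certificate, in the spirit of \cite{Gro11}. It gives a score to each row, as separate decoding does in group testing \cite{SC18}. The certificate is wrong on $o(s)$ columns, and the expander inequality of \cite{BGIKS08,dC} absorbs them. Below the threshold we rule out all certificates at once by a change of measure and the $\varepsilon$-net theorem.

Section \ref{sec:graphs} collects the properties of the random graph. Section \ref{sec:proofs} proves the three theorems. Section \ref{sec:gauss} proves Proposition \ref{prop:curve} and compares expander designs with Gaussian ones.

\section{Random unbalanced expander graphs}\label{sec:graphs}

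For $u\in\R^n$ we write $\av u=n^{-1}\sum_au_a$. Products and functions of vectors are taken entrywise. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability.

\subsection{Small sets of columns}
The graph is a $(2k,\varepsilon)$-expander if every set $J$ of at most $2k$ columns satisfies $|\bigcup_{j\in J}\Gamma_j|\ge(1-\varepsilon)d|J|$. In that case, for $\varepsilon<1/2$, Lemma 3.2 of \cite{dC}, which builds on \cite{BGIKS08}, gives
\begin{equation}\label{eq:UDP}
\norm{\gamma_B}_1\le\frac{\sqrt k}{1-2\varepsilon}\norm{\X\gamma}_2+\frac{2\varepsilon}{1-2\varepsilon}\norm\gamma_1\qquad(\gamma\in\R^p,\ |B|\le k).
\end{equation}

\begin{lemma}\label{lem:small}
For every $\varepsilon>0$ there is $\delta>0$ such that w.h.p., for all $\gamma\in\R^p$ and all sets $B$ with $|B|\le\delta s$,
\[
\norm{\gamma_B}_1\le2\sqrt{|B|}\,\norm{\X\gamma}_2+\varepsilon\norm\gamma_1 .
\]
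\end{lemma}

\begin{proof}
By \eqref{eq:UDP} it suffices to show that, for each small $\varepsilon$, the graph is w.h.p.\ a $(2\delta s,\varepsilon)$-expander for some $\delta$. Reveal the $dk$ edges of $k$ given columns one at a time. Each edge hits an already visited row with conditional probability at most $dk/(n-d)$. Put $C=3e\mu/\varepsilon$. By Chernoff's bound, more than $\varepsilon dk$ edges do so with probability at most $(Ck/s)^{\varepsilon dk}$. Choose $\delta$ with $2C\delta=e^{-2/(\varepsilon\kappa)}$. For $k\le2\delta s$, the union bound over sets of size $k$ is at most
\[
\Big[\frac{ep}k\Big(\frac{Ck}s\Big)^{\varepsilon d}\Big]^k\le\big[eC\,e^{\Lambda}(2C\delta)^{\varepsilon d-1}\big]^k=e^{-(1+o(1))\Lambda k}.
\]
The sum over $k\ge1$ tends to zero.
\end{proof}

\subsection{Row statistics}
We use Gibbs' inequality, $\E gf\le\Ent g+\log\E e^f$, and the following known dual form of $\rho$ (see \cite{AJ12}).

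\begin{lemma}\label{lem:rho}
For integrable $W$, $\rho(W)$ is the supremum of $\E gW$ over bounded densities $g$ with $\Ent g<1/\kappa$.
\end{lemma}

\begin{proof}
Call the supremum $m$. Gibbs' inequality gives $m\le\rho(W)$. Suppose $m<\infty$. The density $g=1$ is strictly feasible, so there is a Lagrange multiplier $r\ge0$ with $\E gW-r(\Ent g-1/\kappa)\le m$ for all bounded densities $g$. If $r=0$, then $W\le m$ almost surely, and we let $\theta\to\infty$ in the definition of $\rho$. If $r>0$, take $g$ proportional to $e^{\min(W,M)/r}$ and let $M\to\infty$. This gives $r/\kappa+r\log\E e^{W/r}\le m$.
\end{proof}

Partition $S$ into finitely many classes $S_c$ with $|S_c|/s\to\pi_c\ge0$. For a row $a$, let $N_c(a)$ be the number of $i\in S_c$ with $a\in\Gamma_i$, and put $\omega_a=(N(a),z_a/\sigma)$. Let $N=(N_c)$ be a vector of independent Poisson variables with means $\mu_c=\pi_c\mu$, and let $G$ be an independent standard Gaussian variable. Write $e_c$ for the coordinate vectors. If $\mu_c>0$, put $\nu_c=N_c/\mu_c$. Then $\E f(N+e_c,G)=\E[\nu_cf(N,G)]$.

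\begin{lemma}\label{lem:rows}
Let $f$ be a measurable function of $(N,G)$, and put $w_a=f(\omega_a)$.
\begin{enumerate}
\item If $f$ has polynomial growth, then $\av w\to\E f$ in probability.
\item If $f$ is bounded and $\varepsilon>0$, then all but $o(s)$ indices $i\in S_c$ satisfy $|w^\top\Phi_i/d-\E f(N+e_c,G)|\le\varepsilon$.
\item If $f$ is bounded and $\rho(\pm f)<b$, then all but $o(s)$ indices $j\notin S$ satisfy $|w^\top\Phi_j|\le bd$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix two rows $a\neq a'$. A column contains each of them with probability $d/n$, and both with probability at most $(d/n)^2=o(1/s)$. So $(N(a),N(a'))$ converges in total variation to two independent copies of $N$, and all its moments are bounded. Computing the mean and variance of $\av w$ gives (1).

Conditionally on $\Gamma_i$, the same computation for two rows of $\Gamma_i$ shows that $w^\top\Phi_i/d\to\E f(N+e_c,G)$ in $L^2$, because $d\to\infty$. Markov's inequality gives (2).

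For (3), choose $\theta,\eta>0$ with $\log\E e^{\theta f}\le\theta b-1/\kappa-2\eta$. By (1), w.h.p.\ $\log\av{e^{\theta w}}\le\theta b-1/\kappa-\eta$. For $j\notin S$ the column $\Phi_j$ is independent of $w$. Sampling without replacement has a smaller moment generating function than sampling with replacement \cite[Theorem 4]{Hoe63}. Therefore, given such a $w$,
\[
\P(w^\top\Phi_j>bd)\le e^{-d(1/\kappa+\eta)}=o(s/p).
\]
Apply Markov's inequality to the number of such $j$, and repeat with $-f$.
\end{proof}

\subsection{Halfspaces and inactive columns}
Let $\Gamma$ denote a fresh uniform $d$-subset of $[n]$. For $g\in\R_+^n$ with $\av g=1$, let $\P_g$ be the law of independent rows $a_1,\dots,a_d$, each equal to $a$ with probability $g_a/n$.

\begin{lemma}\label{lem:half}
Fix $h\in(0,1/\kappa)$ and $M,c>0$. W.h.p.\ the following holds for all $w\in\R^n$ and $b\in\R$ such that $w^\top\Phi_j<b$ for every $j\notin S$.
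\begin{enumerate}
\item $\P(w^\top\mathbf 1_\Gamma\ge b)\le e^{-hd}$.
\item $\P_g(w_{a_1}+\dots+w_{a_d}\ge b)<c/d$ for every $g\ge0$ with $\av g=1$, $\av{g^2}\le M$ and $\av{g\log g}\le h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Halfspaces of $\R^n$ have VC dimension $D=n+1$. The $\varepsilon$-net theorem \cite{HW87,BEHW89} concerns $m\ge\max(D,8/\varepsilon)$ independent points. It says that they miss some halfspace of probability above $\varepsilon$ with probability at most $2(2em/D)^D2^{-\varepsilon m/2}$. Take $m=p-s$ and $\varepsilon=e^{-hd}$. Then $\varepsilon m=se^{(1-h\kappa+o(1))\Lambda}$, while $D\log(2em/D)=O(s\Lambda^2)$. This proves (1).

For (2), fix $h<h'<h''<1/\kappa$ and work on the event (1) for $h''$. Suppose that the probability in (2) is at least $c/d$. We discard two kinds of tuples. Tuples with a repeated row have probability at most $d^2M/n$, which is $o(1/d)$ because $\Lambda^2=o(s)$. Next, Taylor's formula gives, for $0<\theta\le1/2$,
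\[
\av{g^{1+\theta}}\le1+\theta h+C(1+M)\theta^2 .
\]
By Markov's inequality with a small fixed $\theta$, tuples with $\prod_kg_{a_k}>e^{h'd}$ have probability at most $e^{-c'd}$, where $c'=c'(h,h',M)>0$.

The remaining tuples with sum at least $b$ have total probability at least $c/(2d)$. Each has probability at most $e^{h'd}n^{-d}$. So there are at least $n^de^{-h'd}c/(2d)$ of them, and
\[
\P(w^\top\mathbf 1_\Gamma\ge b)\ge e^{-h'd}c/(2d)>e^{-h''d}
\]
for large $d$. This is a contradiction.
\end{proof}

\section{Main results and proofs}\label{sec:proofs}

\subsection{The threshold}
Let $K_h$ be the set of densities $g(N_+,N_-)$ with $\Ent g\le h$. It is convex, uniformly integrable and closed in $L^1$. The probability space is countable, so $K_h$ is compact in $L^1$. In particular the minimum in \eqref{eq:H} is attained. It is positive, because $t\nu_+-(1-t)\nu_-$ is never constant.

If $(t,g_+,g_-)$ is a minimizer and $\E e^{|f|}<\infty$, Gibbs' inequality gives
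\begin{equation}\label{eq:test}
t\,\E\nu_+f-(1-t)\,\E\nu_-f\le H_\pi(\mu)+\max\big(\log\E e^f,\ \log\E e^{-f}\big).
\end{equation}

\begin{lemma}\label{lem:H}
The function $H_\pi$ is strictly decreasing. It tends to $\infty$ at $0$ and to $0$ at $\infty$, and $\mu H_\pi(\mu)\to0$ as $\mu\to0$. Consequently $\kappa H_\pi(\mu)>1$ if $\alpha>\alpha^*$, and $\kappa H_\pi(\mu)<1$ if $\alpha<\alpha^*$.
\end{lemma}

\begin{proof}
For $\mu'>\mu$, obtain the pair $N'$ of load $\mu'$ by adding independent Poisson variables to $N=(N_+,N_-)$. Given $N'$, the variables $N_\pm$ are independent binomials, so $\E[\nu_\pm|N']=\nu'_\pm$. Conditioning a minimizer on $N'$ therefore gives an admissible triple for $\mu'$. By Jensen's inequality, conditioning strictly lowers the entropy of every nonconstant density. Hence $H_\pi(\mu')<H_\pi(\mu)$.

Assume by symmetry that $\pi\ge1/2$. Taking $t=1$ gives
\[
H_\pi(\mu)\le\Ent\nu_+=\E\log\frac{N_++1}{\mu_+}\le\log(1+2/\mu).
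\]
Finally, \eqref{eq:test} with $f=M(\mathbf 1_{N=(1,0)}-\mathbf 1_{N=(0,1)})$ gives $H_\pi(\mu)\ge Me^{-\mu}-\mu e^M$ for every $M>0$. The stated limits follow.
\end{proof}

\subsection{Above the threshold}

\begin{proposition}\label{prop:above}
If $\kappa H_\pi(\mu)>1$, there are $c,C>0$ such that w.h.p., for all $\gamma\in\R^p$,
\begin{equation}\label{eq:main}
c\norm\gamma_1\le\xi^\top\gamma+\norm{\gamma_{S^c}}_1+C\sqrt s\,\norm{\X\gamma}_2 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a score function.} Let $K=K_{1/\kappa}$ and first assume $0<\pi<1$. The segment joining $\nu_+$ to $-\nu_-$ does not meet the compact convex set $\conv(K\cup-K)$. Indeed, suppose that
\[
t\nu_+-(1-t)\nu_-=t'g_+-(1-t')g_-\qquad\text{with }g_\pm\in K.
\]
Taking expectations gives $t'=t$, and then $H_\pi(\mu)\le1/\kappa$, which is false.

By the Hahn--Banach theorem there is a bounded $f(N_+,N_-)$ with
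\[
\sup_{g\in K}|\E gf|<\min(A_+,A_-),\qquad\text{where }A_+=\E\nu_+f,\quad A_-=-\E\nu_-f .
\]
Subtract $(A_+-A_-)/2$ from $f$ and divide by $(A_++A_-)/2$. By Lemma \ref{lem:rho}, the new $f$ satisfies, for some $\eta\in(0,1)$,
\[
\E\nu_+f=1,\qquad\E\nu_-f=-1,\qquad\rho(\pm f)<1-\eta .
\]
If $\pi\in\{0,1\}$, the segment is a single point. The same argument, with no shift, gives these relations for the majority sign. We extend $f$ by zero outside the support of $N$.

\emph{Step 2: exceptional columns.} Put $w_a=f(N(a))$ and $v_j=w^\top\Phi_j/d$. Both are bounded by $M=\sup|f|$. Call a row \emph{private} if it lies in exactly one $\Gamma_i$ with $i\in S$. Let $\varepsilon\in(0,1/2]$, and let $B$ consist of
\begin{itemize}
\item the $j\notin S$ with $|v_j|>1-\eta$;
\item the $i\in S$ with $|v_i-\xi_i|>\varepsilon$;
\item the $i\in S$ for which $\Gamma_i$ has fewer than $e^{-\mu}d/2$ private rows.
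\end{itemize}
Lemma \ref{lem:rows}, applied to $f$ and to $\mathbf 1_{N_++N_-=1}$, gives $|B|=o(s)$. When $\pi\in\{0,1\}$ we also use that the minority class has size $o(s)$.

\emph{Step 3: the inequality.} Write $x=\sqrt s\norm{\X\gamma}_2$. The constants $C_k$ below do not depend on $\varepsilon$. We have $\norm{\Phi\gamma}_1/d\le\sqrt{n/d}\,\norm{\X\gamma}_2\le C_1x$. By Lemma \ref{lem:small}, w.h.p.
\begin{equation}\label{eq:B}
\norm{\gamma_B}_1\le2x+\varepsilon\norm\gamma_1 .
\end{equation}
Summing over private rows gives
\[
\tfrac12e^{-\mu}\norm{\gamma_{S\setminus B}}_1\le\norm{\Phi\gamma_S}_1/d\le C_1x+\norm{\gamma_{S^c}}_1 .
\]
Together with \eqref{eq:B}, this yields
\begin{equation}\label{eq:total}
\norm\gamma_1\le C_2\big(x+\norm{\gamma_{S^c}}_1\big).
\end{equation}
Finally $|v^\top\gamma|=|w^\top\Phi\gamma|/d\le MC_1x$, so
\[
-\xi^\top\gamma\le MC_1x+(1-\eta)\norm{\gamma_{S^c}}_1+\varepsilon\norm{\gamma_S}_1+(M+1)\norm{\gamma_B}_1 .
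\]
Using \eqref{eq:B} and \eqref{eq:total}, we obtain
\[
\xi^\top\gamma+\norm{\gamma_{S^c}}_1\ge\big(\eta/C_2-(M+2)\varepsilon\big)\norm\gamma_1-C_3x .
\]
A small enough $\varepsilon$ gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:above}}
Put $\gamma=\hat\beta-\beta^\star$, $r=\norm{\X\gamma}_2$ and $R=\norm{\beta^\star_{S^c}}_1$. The value of $C$ may change from line to line. By \eqref{eq:main},
\begin{equation}\label{eq:gap}
\norm{\hat\beta}_1-\norm{\beta^\star}_1\ge\xi^\top\gamma+\norm{\gamma_{S^c}}_1-2R\ge c\norm\gamma_1-C\sqrt s\,r-2R .
\end{equation}
For basis pursuit, $r=R=0$ and the left side is nonpositive. Hence $\gamma=0$.

\emph{Lasso case.} W.h.p.\ $\norm z_2\le2\sigma\sqrt n\le C\lambda_\ell\sqrt s$. Comparing the objective at $\hat\beta$ and at $\beta^\star$, and using \eqref{eq:gap}, we get
\[
r^2+c\lambda_\ell\norm\gamma_1\le C\lambda_\ell\sqrt s\,r+2\lambda_\ell R .
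\]
Thus $r\le C(\lambda_\ell\sqrt s+R/\sqrt s)$. Substituting this back bounds $\norm\gamma_1$.

\emph{Dantzig selector case.} The columns of $\X$ have unit norm, so w.h.p.\ $\norm{\X^\top z}_\infty\le\lambda_{\mathrm d}$. Then $\beta^\star$ is feasible, and \eqref{eq:gap} gives $c\norm\gamma_1\le C\sqrt s\,r+2R$. Moreover
\[
r^2\le\norm{\X^\top\X\gamma}_\infty\norm\gamma_1\le2\lambda_{\mathrm d}\norm\gamma_1 .
\]
Hence $r^2\le C\lambda_{\mathrm d}(\sqrt s\,r+R)$, and we conclude as for the lasso. \qed

\subsection{Below the threshold}

\begin{proposition}\label{prop:below}
If $\kappa H_\pi(\mu)<1$, there is $\varepsilon>0$ such that the following holds w.h.p. There is no pair $(T,w)$ with $T\subseteq S$, $|T|\ge(1-\varepsilon)s$, $w\in\R^n$ and
\begin{equation}\label{eq:cert}
w^\top\Phi_i=d\,\xi_i\quad(i\in T),\qquad|w^\top\Phi_j|<d\quad(j\notin S).
\end{equation}
\end{proposition}

\begin{proof}
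Let $(t,g_+,g_-)$ be a minimizer in \eqref{eq:H}, and fix $h$ with $H_\pi(\mu)<h<1/\kappa$. We work on the events of Lemma \ref{lem:half} and Lemma \ref{lem:rows}(1), the latter for finitely many functions. These events do not depend on $(T,w)$. Suppose that \eqref{eq:cert} holds.

Write $N^T_\pm(a)$ for the row counts of $T\cap S_\pm$. Then $N_\pm^T\le N_\pm$ and $\av{N_\pm-N_\pm^T}\le2\mu\varepsilon$ for large $s$. We also use a continuity fact. On nonnegative vectors with $\av{u^2}\le M$, the map $u\mapsto\av{u\log u}$ is uniformly continuous for the norm $\av{|u|}$, uniformly in $n$. Indeed, $x\log x$ is uniformly continuous on $[0,L]$, and for $L\ge e$ the entries above $L$ contribute at most $M(\log L)/L$.

\emph{Case 1: $t\in\{0,1\}$.} By symmetry let $t=1$, so that $\Ent\nu_+<h$. Put $g=N^T_+/\av{N^T_+}$. For small $\varepsilon$, we have $\av{g\log g}\le h$ and $\av{g^2}$ is bounded.

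Choose $i_1,\dots,i_d$ independently and uniformly in $T\cap S_+$. List each $\Gamma_{i_k}$ in an independent random order $a_{k,1},\dots,a_{k,d}$. By \eqref{eq:cert}, $\sum_{k,l}w_{a_{k,l}}=d^2$. So $\sum_kw_{a_{k,l}}\ge d$ for at least one $l$. For each $l$, the tuple $(a_{1,l},\dots,a_{d,l})$ has law $\P_g$. Therefore
\[
\P_g(w_{a_1}+\dots+w_{a_d}\ge d)\ge1/d,
\]
which contradicts Lemma \ref{lem:half}(2).

\emph{Case 2: $0<t<1$.} We proceed in three steps.

\emph{Step 1: creating slack.} Let $x=t\nu_+-(1-t)\nu_-$, with positive and negative parts $x^\pm$. Then $tg_+=x^++Q$ and $(1-t)g_-=x^-+Q$ for some $Q\ge0$. Since $\P(N_+N_->0)>0$, we have $\E|x|<1$, and hence $\E Q>0$. Put
\[
Q'=(1-\eta)\min(Q,1/\eta),\qquad A_\pm=x^\pm+Q'.
\]
By dominated convergence we can fix $\eta>0$ so small that $\Ent(A_\pm/\E A_\pm)<h$. The functions $A_\pm$ grow at most linearly, and
\[
m:=\E A_++\E A_-<1 .
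\]

\emph{Step 2: the certificate is bounded on almost all rows.} By Lemma \ref{lem:half}(1) applied to $\pm w$,
\[
\P(|w^\top\mathbf 1_\Gamma|\ge d)\le q:=2e^{-hd}.
\]
Choose distinct rows $a,b$ and a $(d-1)$-set $\Gamma_0$ avoiding both, uniformly at random. The sets $\Gamma_0\cup\{a\}$ and $\Gamma_0\cup\{b\}$ are both uniform, so $\P(|w_a-w_b|>2d)\le2q$. Hence, for some row $b$, the set
\[
E=\{a:\ |w_a-w_b|>2d\}
\]
has at most $2qn$ elements. Since $2qd+q<1$, some $d$-set $\Gamma$ avoids $E$ and has $|w^\top\mathbf 1_\Gamma|<d$. This forces $|w_b|\le2d+1$. Thus $|w_a|\le5d$ for all $a\notin E$.

By the Cauchy--Schwarz inequality, the number of $i\in S$ whose $\Gamma_i$ meets $E$ is at most
\[
\sum_{a\in E}(N_++N_-)(a)=O(n\sqrt q)=o(s).
\]
Remove these indices from $T$. Now $|T|\ge(1-2\varepsilon)s$, and $N_\pm^T$ vanishes on $E$.

\emph{Step 3: the contradiction.} Define vectors in $\R^n$ by
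\[
\hat x=\frac{tN^T_+}{\mu_+}-\frac{(1-t)N^T_-}{\mu_-},\qquad
\hat A_\pm(a)=\big(\hat x^\pm_a+Q'(N(a))\big)\mathbf 1_{a\notin E}.
\]
Then $\hat x=\hat A_+-\hat A_-$. The vectors $\hat A_\pm$ have bounded second moments, and $\av{|\hat A_\pm-A_\pm(N(\cdot))|}\le C\varepsilon$, with constants independent of $\varepsilon$. So, for small $\varepsilon$, both $g=\hat A_\pm/\av{\hat A_\pm}$ satisfy the hypotheses of Lemma \ref{lem:half}(2).

Take $g=\hat A_+/\av{\hat A_+}$ and $U=(w_{a_1}+\dots+w_{a_d})/d$. Under $\P_g$, the variable $U$ has mean $\av{gw}$ and is at most $5d$. Lemma \ref{lem:half}(2) with $c=\varepsilon/5$ gives
\[
\av{gw}\le1+5d\,\P_g(U\ge1)\le1+\varepsilon .
\]
The same argument applies to $\hat A_-$ and $-w$. Therefore
\[
\av{\hat xw}\le(1+\varepsilon)\big(\av{\hat A_+}+\av{\hat A_-}\big)\le m+C\varepsilon .
\]
On the other hand, \eqref{eq:cert} gives
\[
\av{\hat xw}=\frac dn\Big(\frac{t\,|T\cap S_+|}{\mu_+}+\frac{(1-t)\,|T\cap S_-|}{\mu_-}\Big)\ge1-C\varepsilon .
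\]
Since $m<1$, this is impossible for small $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:below}}
Work on the event of Proposition \ref{prop:below}. Among the solutions of one of the three programs, choose $\hat\beta$ so that $T=\{i\in S:\sign\hat\beta_i=\xi_i\}$ is as small as possible. Suppose that $|T|\ge(1-\varepsilon)s$.

We apply the standard criterion for uniqueness in basis pursuit \cite[Theorems 4.26 and 4.30]{FR13} to the columns in $T\cup S^c$. It says that a vector $w$ as in \eqref{eq:cert} exists if $|\xi^\top\gamma|<\norm{\gamma_{S^c}}_1$ for all nonzero $\gamma\in\ker\Phi$ supported on $T\cup S^c$. No such $w$ exists. So there is a nonzero $\gamma\in\ker\Phi$, supported on $T\cup S^c$, with
\[
\xi^\top\gamma+\norm{\gamma_{S^c}}_1\le0 .
\]
In particular $\xi_i\gamma_i<0$ for some $i\in T$.

Move from $\hat\beta$ in the direction $\gamma$ until a coordinate in $T$ first vanishes. The fitted vector $\X\hat\beta$ does not change and the $\ell_1$ norm does not increase, so the new point is also a solution. Its coordinates in $S\setminus T$ are unchanged. Its set of correct signs is therefore strictly smaller than $T$, a contradiction. \qed

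\subsection{Proof of Theorem \ref{thm:risk}}
By scaling, let $\sigma=1$. Put $\hat b=\beta^\ell/\sqrt d$, and let $\hat w=y-\Phi\hat b$ be the residual. Note that $y_a=Y(\omega_a)$. The optimality conditions are
\begin{equation}\label{eq:KKT}
\norm{\Phi^\top\hat w}_\infty\le\tau d,\qquad\hat w^\top\Phi\hat b=\tau d\norm{\hat b}_1 .
\end{equation}
They imply
\begin{equation}\label{eq:apriori}
\av{\hat w^2}+\av{(\Phi\hat b)^2}+2\tau\frac dn\norm{\hat b}_1=\av{y^2}\longrightarrow\E Y^2 .
\end{equation}
Fix $\varepsilon\in(0,1)$. The constants $C$ below do not depend on $\varepsilon$.

\emph{Step 1: approximations in the limit problem.} Let $\mathcal T$ consist of the $\nu_c$ and the bounded densities $g(N,G)$ with $\Ent g<1/\kappa$. By Lemma \ref{lem:rho},
\[
\mathcal D=\{W:\ |\E gW|\le\tau\ \text{for all }g\in\mathcal T\}.
\]
Put $V=Y-W^*$ and $m=\E VW^*$. Since $W^*$ is the projection, $m=\sup_{W\in\mathcal D}\E VW$. By the bipolar theorem there is a finite sum $V'=\sum_kr_kg_k$ with $g_k\in\mathcal T$ such that
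\[
\E(V-V')^2\le\varepsilon^2,\qquad\tau\sum_k|r_k|\le m+\varepsilon .
\]
Let $f$ be $W^*$ clipped at a high level. By dominated convergence, the level can be chosen so that
\[
\E(f-W^*)^2\le\varepsilon^2,\qquad\rho(\pm f)<\tau+\varepsilon,\qquad|\E\nu_cf|<\tau+\varepsilon .
\]
Put $w_a=f(\omega_a)$. We show that $w$ is close to $\hat w$.

\emph{Step 2: the residual nearly satisfies the limiting constraints.} Fix $g\in\mathcal T$, and write $g$ also for the vector $(g(\omega_a))_a$. We claim that $|\av{g\hat w}|\le\tau+o(1)$.

For $g=\nu_c$ this follows by summing \eqref{eq:KKT} over $S_c$. For bounded $g$, put $\hat g=g/\av g$. By Lemma \ref{lem:rows}(1), w.h.p.\ $\hat g$ satisfies the hypotheses of Lemma \ref{lem:half}(2) for some fixed $h$ and $M$. Under $\P_{\hat g}$, the average $(\hat w_{a_1}+\dots+\hat w_{a_d})/d$ has mean $\av{\hat g\hat w}$. By \eqref{eq:apriori} its variance is $O(1/d)$. If the mean exceeded $\tau+2\eta$ for a fixed $\eta>0$, the average would exceed $\tau+\eta$ with probability at least $1/2$. This contradicts Lemma \ref{lem:half}(2) with $b=(\tau+\eta)d$. The same holds for $-\hat w$, and the claim follows.

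Since $\E(Y-f-V')^2\le4\varepsilon^2$, the claim and \eqref{eq:apriori} give $\av{(y-w)\hat w}\le m+C\varepsilon+o(1)$. Also $\av{(y-w)w}\to\E(Y-f)f\ge m-C\varepsilon$. Hence
\begin{equation}\label{eq:one}
\av{(y-w)(\hat w-w)}\le C\varepsilon+o(1).
\end{equation}

\emph{Step 3: $w$ nearly satisfies the constraints of the finite problem.} By Lemma \ref{lem:rows}, the set $B=\{j:|w^\top\Phi_j|>(\tau+\varepsilon)d\}$ has size $o(s)$. By \eqref{eq:apriori}, $\norm{\X\hat b}_2=O(\sqrt s)$ and $\norm{\hat b}_1=O(s)$. Lemma \ref{lem:small}, with an arbitrarily small constant, then gives $\norm{\hat b_B}_1=o(s)$. As $f$ is bounded,
\[
w^\top\Phi\hat b\le(\tau+\varepsilon)d\norm{\hat b}_1+o(n).
\]
Since $\Phi\hat b=y-\hat w$, \eqref{eq:KKT} and \eqref{eq:apriori} give
\begin{equation}\label{eq:two}
\av{(y-\hat w)(w-\hat w)}\le C\varepsilon+o(1).
\end{equation}

Adding \eqref{eq:one} and \eqref{eq:two} yields $\av{(\hat w-w)^2}\le C\varepsilon+o(1)$. Now $\X\beta^\ell-\X\beta^\star=z-\hat w$ and $\av{(z-w)^2}\to\E(G-f)^2$. Letting $\varepsilon\to0$ completes the proof. \qed

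\section{Comparison with Gaussian designs}\label{sec:gauss}

\subsection{Proof of Proposition \ref{prop:curve}}
(1) In this case $H_\pi(\mu)=\Ent(N/\mu)$. The formula follows from $\E[NF(N)]=\mu\,\E F(N+1)$.

(2) The number $u$ exists because $\E|Z|<\mu$. Put $f=\arsinh(Z/u)$ and
\[
g_\pm=\frac{\sqrt{u^2+Z^2}\pm Z}\mu=\frac u\mu\,e^{\pm f}.
\]
These are densities, and $g_+-g_-=2Z/\mu=\nu_+-\nu_-$. So they are admissible with $t=1/2$. By the symmetry of $Z$, both have entropy $\E[Zf]/\mu+\log(u/\mu)$. Conversely, $\E\nu_+f=-\E\nu_-f=\E[Zf]/\mu$ and $\E e^{\pm f}=\mu/u$. Hence \eqref{eq:test} gives the matching lower bound.

(3) As $\kappa\to0$ we have $\mu^*\to0$. By Lemma \ref{lem:H}, $1/\alpha^*=\mu^*/\kappa\le\mu^*H_\pi(\mu^*/2)\to0$.

As $\kappa\to\infty$ we have $\mu^*\to\infty$. Since $H_\pi(\mu')<1/\kappa<H_\pi(\mu)$ whenever $\mu<\mu^*<\mu'$, it suffices to prove that $\mu H_\pi(\mu)\to1/2$ as $\mu\to\infty$. Put $Z=N_+-N_-$ and $U=(Z-\E Z)/\mu$. Then
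\[
\E\nu_\pm U=\pm1/\mu,\qquad\log\E e^{\pm U}=1/(2\mu)+O(\mu^{-2}).
\]
So \eqref{eq:test} gives $H_\pi(\mu)\ge1/(2\mu)-O(\mu^{-2})$.

For the upper bound take $t=\pi$. If $\pi=1$ then $g_+=1+U$, and $\pi=0$ is symmetric. Otherwise put $U'=U\mathbf 1_{|U|\le1/2}$ and $R=U-U'$, and take
\[
g_+=1+U'+\frac{R^++b}\pi,\qquad g_-=1-U'+\frac{R^-+b}{1-\pi},
\]
where the constant $b$ makes $\E g_+=1$. Then $\pi g_+-(1-\pi)g_-=Z/\mu$, so $\E g_-=1$ as well. Each moment of $R$ is exponentially small in $\mu$, and so is $b$. Hence $g_\pm\ge0$ for large $\mu$. For all $x\ge0$,
\[
x\log x-x+1=(x-1)^2/2+O(|x-1|^3).
\]
Therefore $\Ent g_\pm=1/(2\mu)+O(\mu^{-3/2})$.

(4) We have $H_1(1)=e^{-1}\sum_{k\ge1}\log(k+1)/k!$, and the first five terms already exceed $0.572$. For $\pi=1/2$ and $\mu=1$, the probabilities $\P(|Z|=k)$ for $k=0,\dots,5$ are, to five decimals,
\[
0.46576,\quad0.41582,\quad0.09988,\quad0.01631,\quad0.00201,\quad0.00020 .
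\]
The remaining terms decay factorially. For $f=\arsinh(9Z/5)$, summing the series gives $\E Zf>1.101$ and $\E e^{\pm f}=\E\cosh f<1.8015$. By \eqref{eq:test},
\[
H_{1/2}(1)>1.101-\log1.8015>0.512 .
\]
If $\kappa=1/H_\pi(1)$, then $\mu^*=1$ and $\alpha^*=\kappa$. \qed

\subsection{The transition curves}
Each load $\mu$ gives a point $(\kappa,\alpha^*)=\big(1/H_\pi(\mu),\,1/(\mu H_\pi(\mu))\big)$ of the curve. Here are some rounded values.
\[
\begin{array}{c|cccc}
\mu&1/4&1/2&1&2\\\hline
\text{one sign}&(0.64,\,2.58)&(0.99,\,1.99)&(1.74,\,1.74)&(3.51,\,1.76)\\
\text{balanced signs}&(0.59,\,2.35)&(1.00,\,1.99)&(1.95,\,1.95)&(3.96,\,1.98)
\end{array}
\]
For balanced signs, the last three values of $\alpha^*$ are within three percent of the Gaussian constant. A gap of this size is hard to see in simulations, which is consistent with the reported agreement.

The gap persists for graphs of bounded degree in the proportional regime. Fix $\kappa$, $\pi$ and a small $\varepsilon>0$. Take any sufficiently large \emph{fixed} ratio $p/s$ and put $d=\lceil\kappa\Lambda\rceil$. Then, for all large $s$, basis pursuit recovers $\xi$ with probability at least $1-\varepsilon$ if $n=\lceil(\alpha^*+\varepsilon)s\Lambda\rceil$. It does so with probability at most $\varepsilon$ if $n=\lfloor(\alpha^*-\varepsilon)s\Lambda\rfloor$. Otherwise a diagonal sequence would satisfy \eqref{eq:regime} and contradict Theorem \ref{thm:above} or Theorem \ref{thm:below}.

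The Gaussian transition in this regime is at $(2+o(1))s\Lambda$ as $p/s\to\infty$ \cite{DT09a,ALMT14}. So the two transitions differ, for large fixed $p/s$, whenever $\alpha^*\ne2$. By Proposition \ref{prop:curve} the difference can have either sign.

\subsection{Soft thresholding}
The paper \cite{dC} observes that the lasso on an expander acts like soft thresholding. Theorem \ref{thm:risk} gives a precise form of this. Take two equal classes with values $\pm a$, where $a\ge\tau$, and put $Z=N_+-N_-$. The variable $W=G+\tau Z$ satisfies $\E\nu_\pm W=\pm\tau$. Moreover $Y-W$ is a nonnegative multiple of $\nu_+-\nu_-$. So $W^*=W$ exactly when $W\in\mathcal D$, that is, when
\[
\min_{\theta>0}\Big[\frac1\kappa+\frac{\theta^2}2+\mu(\cosh\theta\tau-1)-\theta\tau\Big]\le0 .
\]
In that case $\norm{\X\beta^\ell-\X\beta^\star}_2^2=(1+o(1))\,s\,(\lambda_\ell/2)^2$. This is the error made by shrinking each active coefficient by $\lambda_\ell/2$ in an orthonormal design.

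\section{Conclusions}
On random expander designs of logarithmic degree, basis pursuit, the lasso and the Dantzig selector share a sharp transition at $\kappa H_\pi(sd/n)=1$. The Gaussian law is its limit for large degrees, and some finite values of $\kappa$ do strictly better.

Our theorems concern each prescribed sign pattern, not all patterns at once, and they do not cover the critical value $\alpha=\alpha^*$. We have not determined the threshold for uniform recovery, nor the exact curve for a small fixed degree.

\end{document}
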